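\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\mathcal{A}}
\newcommand{\tb}{\mathcal{B}}
\newcommand{\tw}{\mathcal{W}}
\newcommand{\tx}{\mathcal{X}}
\newcommand{\ty}{\mathcal{Y}}
\newcommand{\tz}{\mathcal{Z}}
\newcommand{\tya}{\mathcal{Y}^{\ast}}
\newcommand{\om}{{\otimes m}}
\newcommand{\ones}{\mathbf{1}^{\otimes m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Exact Partitioning for High-order Planted Models\\ under a Tensor Nuclear Norm Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

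\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ke and Honorio on exact partitioning of planted hypergraphs by a convex program with a tensor nuclear norm constraint. The proof uses Taylor's formula in one variable and a single Chernoff bound. The original statement needs a correction, since it is false for very sparse models of order $m\ge5$, and also when $m$ may grow with the number of vertices. We prove it as stated for $m\le4$, and for each fixed $m\ge5$ under one added condition, which is automatic outside the very sparse regime. We show that this condition is necessary, up to a constant, whenever a cluster holds at most half of the vertices.
\end{abstract}

\section{Introduction}

A \emph{planted model} hides a family of clusters in a random network by making connections more likely inside a cluster than elsewhere. The task of \emph{exact partitioning} is to find all the clusters, without error, from one sample. For graphs, a standard method is to relax the combinatorial problem using the matrix nuclear norm \citep{ames2011,chen2016}.

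When each interaction involves $m$ vertices, the sample is a hypergraph and its adjacency matrix becomes a tensor of order $m$. \citet{ke2020} proposed the corresponding relaxation with a tensor nuclear norm constraint. For $n$ vertices, clusters of size $k$ and hyperedge probabilities $p>q$, their main theorem asserts exact partitioning once $(p-q)^2/(p(1-q))=\Omega(nm^5\log m/k^{m-1})$. Their argument combines a theorem on subgradients of the tensor nuclear norm \citep{yuan2017}, the duality of tensor norms, a calculus of tensor projections, a spectral norm bound \citep{tomioka2014} and Bernstein's inequality.

In this paper we give a proof that quotes none of these. A feasible tensor is a combination of tensors $u^\om$, so it is enough to understand the noise at one unit vector $u$. We expand the noise to first order around the projection of $u$ onto the span of the clusters. The remainder is quadratic in the distance from $u$ to that span, and $u$ loses a quadratic amount of signal by being at that distance. This comparison is the whole deterministic argument. The estimates on the noise then all follow from one Chernoff bound.

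The original statement cannot be proved in full, because it has counterexamples. The missing hypothesis is that $(p-q)k^{m/2}$ exceeds a constant depending on $m$. It follows from the original hypothesis when $m\le4$. For any fixed $m$ and large $n$, it also follows when $p(1-q)\ge1/n$.

\textbf{Related Works.} We know of no proof of the theorem other than that of \citet{ke2020}. We keep their plan, which goes back to \citet{chen2016}, of measuring both signal and noise by the $L_1$ distance to the true solution. Our Taylor step amounts to a direct proof of the case of \citet[Theorem~1]{yuan2017} that they use. For the general theory of such subgradients, see \citet{guan2025}.

We claim no novelty for the size of our spectral norm bound. Sparse random tensors were bounded up to logarithmic factors by \citet{zhou2021}, without such factors at low densities by \citet{lucca2026}, and sharply by \citet{zhou2026} and \citet{lin2026}. Our argument is short because we can afford to lose a small power of $n$ in the variance term. The division into light and heavy entries is due to Kahn and Szemer\'edi \citep{friedman1989}. The use of dyadic rounding together with $L_1$ bounds on rows follows \citet{bilu2006}. The rule that compares an entry with the square of its smallest factor appears, in nearly the same form, in \citet[Section~3.1]{lin2026}.

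\textbf{Summary of our contributions.}
\begin{itemize}
\item We prove the exact partitioning theorem from first principles (Theorem~\ref{thm:main}). Lemma~\ref{lem:det} alone replaces everything in the original proof apart from the quoted spectral norm bound. Lemmas~\ref{lem:chernoff} and~\ref{lem:noise} replace that bound by one that is valid at all densities.
\item We show that the correction cannot be avoided, by constructing a second feasible tensor that scores as well as the true one (Theorem~\ref{thm:converse}).
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

Throughout, $n,m\ge2$. Tensors are real arrays indexed by $I=(i_1,\dots,i_m)\in[n]^m$ and are written in calligraphic letters. A tensor is \emph{symmetric} if reordering $I$ never changes the entry. A \emph{fiber} consists of the $n$ entries obtained by fixing all indices but one. We write $e_i$ for the standard basis vectors of $\R^n$, $\mathbf 1$ for their sum, and $\norm{u}$ for the Euclidean norm of a vector.

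Let $\ip{\tx}{\ty}=\sum_I\tx_I\ty_I$, and let $\norm{\tx}_1$, $\norm{\tx}_F$, $\norm{\tx}_\infty$ be the entrywise $L_1$, $L_2$, $L_\infty$ norms. We identify $\tx$ with the multilinear form $\tx(x^{(1)},\dots,x^{(m)})=\ip{\tx}{x^{(1)}\otimes\dots\otimes x^{(m)}}$. The \emph{spectral norm} $\norm{\tx}$ is the largest absolute value of this form on unit vectors. As in \citet{ke2020}, the \emph{nuclear norm} of a symmetric tensor is
\[
\norm{\ty}_\ast:=\inf\Big\{\sum_j\abs{a_j}\;:\;\ty=\sum_j a_j\,(u^{(j)})^\om,\ \norm{u^{(j)}}=1\Big\}.
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $m$.

\subsection{High-order Planted Models}

\begin{definition}[\citealp{ke2020}]
Let $rk\le n$ and $0\le q<p\le1$. In the model $\mathcal M(n,m,r,k,p,q)$, the vertex set $[n]$ contains $r$ disjoint clusters of size $k$, placed uniformly at random. Each multiset of $m$ vertices becomes a hyperedge independently, with probability $p$ if it lies within a single cluster and with probability $q$ otherwise.
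\end{definition}

We condition on the clusters and denote their indicator vectors by $y^{(1)},\dots,y^{(r)}$. The \emph{agreement tensor} and the orthogonal projection onto the span of these vectors are
\[
\tya:=\sum_{a=1}^r(y^{(a)})^\om,\qquad P:=\frac1k\sum_{a=1}^r y^{(a)}y^{(a)\top}.
\]
Let $\ta$ be the symmetric $0$--$1$ adjacency tensor and let $\tw:=\ta-\E\ta$ be the noise, so that
\[
\ta=q\ones+(p-q)\tya+\tw .
\]
We set
\[
\sigma^2:=p(1-q),\qquad \lambda:=\max\Big\{1,\sqrt{\sigma^2n^{1+1/m}}\Big\}.
\]
Every entry of $\tw$ has variance at most $\sigma^2$. Note also that $p-q\le\sigma^2$.

\textbf{Remark on diagonal entries.} Using multisets means that entries with repeated indices are random too. This is the convention adopted by \citet{ke2020}.

\section{Exact Partitioning}

The program of \citet{ke2020} ranges over symmetric tensors $\ty$:
\begin{equation}\label{opt}
\text{maximize }\ \ip{\ta}{\ty}\qquad\text{subject to}\qquad
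\norm{\ty}_\ast\le rk^{m/2},\quad \ip{\ones}{\ty}=rk^m,\quad 0\le\ty\le1 .
\end{equation}
The last constraint is entrywise. The tensor $\tya$ is feasible by its definition, and we say that \eqref{opt} \emph{succeeds} if $\tya$ is its only optimal solution. The original hypothesis, with the constant $c>0$ in $\Omega(\cdot)$ written out, is
\begin{equation}\label{eq:snr}
\frac{(p-q)^2}{p(1-q)}\ \ge\ c\,\frac{nm^5\log m}{k^{m-1}} .
\end{equation}
Below, the constant in $O(1/n)$ depends only on $m$ and $c$.

\begin{theorem}\label{thm:main}
For each $m\ge2$ there is a constant $K_m$ with the following property. If $\mathcal M(n,m,r,k,p,q)$ satisfies \eqref{eq:snr} and
\begin{equation}\label{eq:extra}
(p-q)\,k^{m/2}\ \ge\ K_m ,
\end{equation}
then \eqref{opt} succeeds with probability $1-O(1/n)$. Condition \eqref{eq:extra} can be omitted in each of these cases:
\[
\text{\rm(a) } m\le3;\qquad \text{\rm(b) } m=4\text{ and }c\ge K_4;\qquad \text{\rm(c) } p(1-q)\ge K_m^2/(cnk).
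\]
\end{theorem}

The next theorem explains why \eqref{eq:extra} is present. It is not used to prove Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
If \eqref{eq:snr} holds, $k\le n/2$ and $(p-q)k^{m/2}\le e^{-m}/10$, then \eqref{opt} fails with probability $1-O(1/n)$. For every $m\ge5$ and every $c>0$, such parameters exist with $n$ arbitrarily large.
\end{theorem}

\textbf{Remark on the original statement.} Theorem~1 of \citet{ke2020} omits \eqref{eq:extra}. The gap is in their Lemma~1, which asserts that with high probability
\begin{equation}\label{eq:claimed}
\norm{\tw}\le C\sqrt{p(1-q)\,mn\log m}.
\end{equation}
Its derivation uses a variance in place of a sub-Gaussian parameter. A single hyperedge forces $\norm{\tw}\ge1-p$, whereas for fixed $m$ the right-hand side of \eqref{eq:claimed} tends to $0$ with $np$.

\textbf{Remark on rates.} The proof gives more than Theorem~\ref{thm:main}: the one condition $(p-q)k^{m/2}\ge K_m\lambda$ implies success with probability at least $1-7/n$. So, given \eqref{eq:extra}, the right-hand side of \eqref{eq:snr} can be lowered from order $n/k^{m-1}$ to order $n^{1+1/m}/k^m$.

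\subsection{Technical Lemmas}

The first lemma is deterministic. Define a tensor $\tb$, not necessarily symmetric, by
\[
\tb(x^{(1)},\dots,x^{(m)}):=\tw\big(Px^{(1)}+m(x^{(1)}-Px^{(1)}),\,Px^{(2)},\dots,Px^{(m)}\big).
\]
It is chosen so that $\ip{\tb}{u^\om}$ is the first-order approximation of $\ip{\tw}{u^\om}$ around $Pu$. Its symmetrization is the projected noise of \citet{ke2020}.

\begin{lemma}\label{lem:det}
Let $L:=\binom m2k^{-m/2}\norm{\tw}$. If $p-q>2\norm{\tb}_\infty+L$, then \eqref{opt} succeeds.
\end{lemma}

\begin{proof}
Take a unit vector $u$, and put $v=Pu$, $w=u-v$ and $g(t)=\ip{\tw}{(v+tw)^\om}$. For $t\in[0,1]$ we have $\norm{v+tw}\le1$, hence $\abs{g''(t)}\le m(m-1)\norm{\tw}\norm{w}^2$. By Taylor's formula,
\[
\abs{\ip{\tw-\tb}{u^\om}}=\abs{g(1)-g(0)-g'(0)}\le Lk^{m/2}\norm{w}^2 .
\]
The numbers $\gamma_a=\ip{y^{(a)}}{u}/\sqrt k$ satisfy $\sum_a\gamma_a^2=\norm{v}^2=1-\norm{w}^2$. Therefore
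\[
\abs{\ip{\tya}{u^\om}}=k^{m/2}\Big\lvert\sum_a\gamma_a^m\Big\rvert\le k^{m/2}(1-\norm{w}^2).
\]
Together these give $\abs{\ip{\tw-\tb}{u^\om}}+L\abs{\ip{\tya}{u^\om}}\le Lk^{m/2}$. By the triangle inequality and the definition of the nuclear norm, every feasible $\ty$ then satisfies
\[
\abs{\ip{\tw-\tb}{\ty}}+L\ip{\tya}{\ty}\le Lk^{m/2}\norm{\ty}_\ast\le Lrk^m=L\ip{\tya}{\tya}.
\]
In other words, $\abs{\ip{\tw-\tb}{\ty}}\le Ld$, where $d:=\ip{\tya}{\tya-\ty}$. The case $\ty=\tya$ shows that $\ip{\tw-\tb}{\tya}=0$.

The entries of $\tya-\ty$ sum to zero. They are nonnegative on the support of $\tya$ and nonpositive off it, so $\norm{\tya-\ty}_1=2d$. Consequently
\[
\ip{\ta}{\tya-\ty}=(p-q)d+\ip{\tb}{\tya-\ty}-\ip{\tw-\tb}{\ty}\ \ge\ \big(p-q-2\norm{\tb}_\infty-L\big)\,d ,
\]
which is positive unless $\ty=\tya$.
\end{proof}

\textbf{Remark on the original proof.} Since $\norm{Pe_i}\le k^{-1/2}$, we always have $\norm{\tb}_\infty\le mk^{-(m-1)/2}\norm{\tw}$. So Lemma~\ref{lem:det} applies whenever $p-q>2m^2k^{-(m-1)/2}\norm{\tw}$. Inserting \eqref{eq:claimed} gives \eqref{eq:snr}, including the factor $m^5\log m$. Thus, wherever the quoted bound \eqref{eq:claimed} is true, the proof is already finished. The next two lemmas supply bounds on the noise that hold at every density.

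\begin{lemma}\label{lem:chernoff}
Let $b,t>0$, and let $\tx$ be a fixed tensor with $\norm{\tx}_\infty\le b$. With probability at least $1-2n^{-t}$,
\[
\abs{\ip{\tw}{\tx}}\ \lesssim\ tb+\frac{\lambda^2\norm{\tx}_F^2}{nb}.
\]
\end{lemma}

\begin{proof}
Group together the at most $m!$ orderings of each multiset $S$. This writes $\ip{\tw}{\tx}=m!\,b\sum_S\xi_S$, with independent centered $\xi_S\in[-1,1]$. By Cauchy--Schwarz, $\sum_S\E\xi_S^2\le V:=\sigma^2\norm{\tx}_F^2/b^2$.

Let $\theta=(\log n)/m$. Since $e^{\theta z}\le1+\theta z+e^\theta z^2$ for $\abs z\le1$, we have $\E\exp(\pm\theta\sum_S\xi_S)\le\exp(n^{1/m}V)$. By Markov's inequality, $\abs{\sum_S\xi_S}\le mt+n^{1/m}V/\theta$ except with probability $2n^{-t}$. It remains to note that $1/\theta\le2m$ and $n^{1/m}\sigma^2\le\lambda^2/n$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-7/n$, we have $\norm{\tb}_\infty\lesssim\lambda k^{-m/2}$ and $\norm{\tw}\lesssim\lambda$.
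\end{lemma}

\begin{proof}
\emph{Entries of $\tb$.} Each entry equals $\ip{\tw}{\tx}$ for a fixed $\tx=z\otimes Pe_{i_2}\otimes\dots\otimes Pe_{i_m}$ with $\norm z\le m$. Put $b=m\lambda k^{-m/2}$. Then $\norm{\tx}_\infty\le mk^{1-m}\le b$ and $\lambda^2\norm{\tx}_F^2\le\lambda^2m^2k^{1-m}\le nb^2$. Lemma~\ref{lem:chernoff} with $t=m+1$, applied to all $n^m$ entries, proves the first bound except with probability $2/n$.

\emph{Fibers.} With $\pi_I=\E\ta_I$, both values of $\ta_I$ satisfy $\abs{\tw_I}=(1-2\pi_I)\tw_I+2\pi_I(1-\pi_I)$. Apply Lemma~\ref{lem:chernoff}, with $b=1$ and $t=m$, to the tensor equal to $1-2\pi_I$ on one fiber and to $0$ elsewhere. By symmetry there are only $n^{m-1}$ fibers to consider. So, except with probability $2/n$,
\begin{equation}\label{eq:fiber}
\sum_{I\in F}\abs{\tw_I}\ \lesssim\ 1+\lambda^2+n\sigma^2\ \lesssim\ \lambda^2\qquad\text{for every fiber }F.
\end{equation}

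\emph{Rounding.} Let $H$ be the set of numbers $2^j/\sqrt n$, $j=0,1,\dots$, that are smaller than $2$, so that $\abs H\le n$. For a unit vector $u$, round each $\abs{u_i}$ up to the nearest $a_i\in H$. Then $a_i^2\le4u_i^2+1/n$, and $u$ is a convex combination of the vectors $(\pm a_1,\dots,\pm a_n)$. By multilinearity it suffices to prove $\abs{\ip{\tw}{\tx}}\lesssim\lambda$ for all
\[
\tx=x^{(1)}\otimes\dots\otimes x^{(m)}\qquad\text{with}\qquad \abs{x^{(j)}_i}\in H,\quad\norm{x^{(j)}}^2\le5 .
\]
Define the \emph{level} of an index $I$ to be $h_I=\min_j\abs{x^{(j)}_{i_j}}$. Call $I$ \emph{heavy} if $\abs{\tx_I}>\lambda h_I^2$, and \emph{light} otherwise.

\emph{Heavy indices.} A heavy index satisfies
\[
\abs{\tx_I}\le\frac{\tx_I^2}{\lambda h_I^2}\le\frac1\lambda\sum_{j=1}^m\prod_{l\ne j}\big(x^{(l)}_{i_l}\big)^2 .
\]
The $j$-th product does not depend on $i_j$. Multiplying by $\abs{\tw_I}$ and summing first over $i_j$, using \eqref{eq:fiber}, we get $\sum_{I\text{ heavy}}\abs{\tw_I\tx_I}\lesssim\lambda^{-1}\cdot m5^{m-1}\lambda^2\lesssim\lambda$.

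\emph{Light indices.} For $h\in H$, let $\tx^h$ agree with $\tx$ on the light indices of level $h$ and vanish elsewhere. Let $s_h$ count the pairs $(j,i)$ with $\abs{x_i^{(j)}}\ge h$. The positions and values of these $s_h$ coordinates determine $\tx^h$, and $\tx^h=0$ if $s_h=0$. Hence, for given $h$ and $s_h=s\ge1$, the tensor $\tx^h$ belongs to a deterministic list of at most $(2mn\abs H)^s\le n^{(m+2)s}$ tensors.

Apply Lemma~\ref{lem:chernoff} to each tensor in each list, with $b=\lambda h^2$ and $t=(m+4)s$. The total failure probability is at most $n\sum_{s\ge1}2n^{-2s}\le3/n$. Since $nh^2\ge1$, outside this failure event every $\tx$ satisfies
\[
\sum_{h\in H}\abs{\ip{\tw}{\tx^h}}\ \lesssim\ \lambda\sum_{h\in H}\big(s_hh^2+\norm{\tx^h}_F^2\big).
\]
The $\tx^h$ have disjoint supports, so $\sum_h\norm{\tx^h}_F^2\le5^m$. Summing a geometric series for each pair $(j,i)$ gives $\sum_hs_hh^2\le\frac43\sum_j\norm{x^{(j)}}^2\le7m$. Thus the light indices also contribute $\lesssim\lambda$.
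\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
On the event of Lemma~\ref{lem:noise} we have $2\norm{\tb}_\infty+L<K_m\lambda k^{-m/2}$, for a suitable constant $K_m$. By Lemma~\ref{lem:det}, the program succeeds with probability at least $1-7/n$ provided that
\begin{equation}\label{eq:goal}
(p-q)^2k^m\ \ge\ K_m^2\max\{1,\ \sigma^2n^{1+1/m}\}.
\end{equation}
The first term of the maximum is covered by \eqref{eq:extra}. For the second, \eqref{eq:snr} and $p-q\le\sigma^2$ give
\begin{equation}\label{eq:chain}
1\ \ge\ p-q\ \ge\ \frac{(p-q)^2}{\sigma^2}\ \ge\ \frac{cn}{k^{m-1}} .
\end{equation}
Hence $k\ge(cn)^{1/(m-1)}$, and so $(p-q)^2k^m\ge c\sigma^2nk\ge K_m^2\sigma^2n^{1+1/m}$ for all $n\ge n_0(m,c)$. This proves \eqref{eq:goal} for such $n$. Smaller $n$ are absorbed by the constant in $O(1/n)$.

Finally, \eqref{eq:chain} and $k\le n$ give $(p-q)k^{m/2}\ge cn^{2-m/2}$. This implies \eqref{eq:extra} in case (b), and in case (a) for large $n$. In case (c), \eqref{eq:extra} follows from $(p-q)^2k^m\ge c\sigma^2nk$.
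\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
Let $\rho=rk^m/n^m\le1/2$. Let $\hat p$ be the average of $\ta$ over the support of $\tya$, and let $\alpha$ be its average over all indices. Then $\E(\hat p-\alpha)=(1-\rho)(p-q)$, and each of the two averages has variance at most $m!\,\sigma^2/k^m$. By Chebyshev's inequality and \eqref{eq:snr}, with probability $1-O(1/n)$,
\[
0<\hat p-\alpha<2(p-q).
\]
Assume this from now on. In particular, $\ta$ is not constant.

Form $\tz$ by averaging $\tya$ separately over the two sets $\{I:\ta_I=1\}$ and $\{I:\ta_I=0\}$. Then $\tz$ is symmetric, its entries lie in $[0,1]$ and sum to $rk^m$, and $\ip{\ta}{\tz}=\ip{\ta}{\tya}$. It remains to show that $\tz\ne\tya$ and that $\tz$ meets the nuclear norm constraint.

The tensor $\tz-\rho\ones$ is constant on each of the two sets, and its sums over them are $\pm(\hat p-\alpha)rk^m$. Hence
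\[
\norm{\tz-\rho\ones}_1\le4(p-q)rk^m<rk^m\le2(1-\rho)rk^m=\norm{\tya-\rho\ones}_1 ,
\]
so $\tz\ne\tya$. Next, with independent uniform signs $\varepsilon_j$, the symmetrization of $e_{i_1}\otimes\dots\otimes e_{i_m}$ equals $\frac1{m!}\E[\varepsilon_1\cdots\varepsilon_m(\sum_j\varepsilon_je_{i_j})^\om]$. Its nuclear norm is therefore at most $m^m/m!\le e^m$. It follows that $\norm{\tx}_\ast\le e^m\norm{\tx}_1$ for every symmetric $\tx$, and so
\[
\norm{\tz}_\ast\le\rho n^{m/2}+4e^m(p-q)rk^m=rk^{m/2}\Big((k/n)^{m/2}+4e^m(p-q)k^{m/2}\Big)\le\tfrac9{10}\,rk^{m/2}.
\]
Thus $\tz$ is feasible and \eqref{opt} fails.

For the last assertion, take $r=2$, $n=2k$, $q=k^{-m/2-1/4}$ and $p=2q$, and let $k\to\infty$. Then $(p-q)k^{m/2}=k^{-1/4}\to0$. The left-hand side of \eqref{eq:snr} is at least $q/2$. The right-hand side is of order $k^{2-m}$, which is $o(q)$ when $m\ge5$.
\end{proof}

\textbf{Remark on ties.} In the last example, $\tya$ is not even optimal. With probability tending to $1$, the tensor $\ta$ takes both values on the support of $\tya$ and both values off it, so $0<\tz<1$. Then $\tz+t(\ta-\alpha\ones)$ is feasible for small $t>0$, and its objective value exceeds that of $\tya$ by $t\alpha(1-\alpha)n^m$.

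\textbf{Remark on growing order.} The constants in Theorem~\ref{thm:main} cannot all be independent of $m$, even for fixed $p$ and $q$. Take $r=1$, $k=2$, $p=1$, $q=0.9$ and $m=\lceil2\log_2n\rceil$. For any $c$, condition \eqref{eq:snr} holds for large $n$, and $(p-q)k^{m/2}\ge n/10$. A pair of vertices outside the cluster carries all of its $m+1$ possible hyperedges with probability $q^{m+1}\ge0.81\,n^{-1/3}$, independently for disjoint pairs. With probability tending to $1$ some pair does so. Its agreement tensor is then feasible and ties with $\tya$.

\section{Concluding Remarks}

Exact partitioning by \eqref{opt} follows from one Taylor expansion and one Chernoff bound. For fixed $m$ and $k\le n/2$, Theorems~\ref{thm:main} and~\ref{thm:converse} also determine where the statement of \citet{ke2020} is true: under \eqref{eq:snr}, the program succeeds with high probability when $(p-q)k^{m/2}$ is above one constant, and fails with high probability when it is below another. For $k$ proportional to $n$, this puts the threshold for $p-q$ at $n^{-m/2}$, the density at which random hypergraphs of order $m\ge3$ acquire a spectral gap \citep{lucca2026}.

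We have not determined the sharp constant, or what happens for a single cluster of size $k>n/2$ when \eqref{eq:extra} fails. Our results concern the optimal solution of \eqref{opt} and make no claim about running time; computing the tensor nuclear norm is NP-hard in general \citep{friedland2018}.

\end{document}
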